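# Inexact implicit method for pseudomonotone general mixed quasi variational inequalities with Hölder continuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Bnouhachem and Noor proved that their inexact implicit method converges in finite dimension when the operator $T$ is $g$-monotone, the bifunction is skew-symmetric, and the relative changes of the parameter $\rho_k$ are summable. We show that the same iteration, with different parameters, converges without these three hypotheses on solvable pseudomonotone problems with sufficiently regular data. Let the relaxation factor be $1$, let $T\circ g^{-1}$ be $\alpha$-Hölder continuous, and let the relative errors be square summable. Then the iterates converge to a solution if
$$\sum\rho_k^2=\infty\quad\text{and}\quad\sum\rho_k^p<\infty,\qquad p=\frac{2(1+\alpha)}{2-\alpha^2}.$$
For nonincreasing parameters this condition is also necessary for convergence on the whole class. Suitable bounded parameters exist exactly when $\alpha>(\sqrt5-1)/2$. In that range we give a self-adaptive rule which needs no constants of the problem and no summable sequences. Every relaxation factor in $(0,2)$ is covered when the operator is Lipschitz and smooth and the feasible set is bounded.

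**Keywords** General mixed quasi variational inequalities · Implicit methods · Douglas–Rachford splitting · Pseudomonotonicity · Self-adaptive rules

**Mathematics Subject Classification** 49J40 · 65K15 · 47J25

## 1 Introduction

An implicit method for a variational inequality alternates between a resolvent step and the approximate solution of a nonlinear equation. Such methods were developed by Noor [15], He [10], Wang et al. [19] and Zeng and Yao [20]. Bnouhachem and Noor [3] extended them to general mixed quasi variational inequalities. Their main result, [3, Theorem 4.2], gives convergence in finite dimension with square summable relative errors. It requires a $g$-monotone operator, a skew-symmetric bifunction, and summable relative changes of the parameter.

After a change of variable, the iteration is a relaxed Douglas–Rachford method [13]. For monotone operators, convergence with parameters of bounded variation, bounded away from zero, is now known in Hilbert spaces [2,14]. Without monotonicity, there are results for weakly and strongly monotone pairs [6], for semimonotone operators and primal–dual weak Minty conditions [8], and for nonconvex minimization [12]. These nonmonotone results use nonvanishing parameters. Pseudomonotone problems are usually treated by other iterations [4,17], and we know of no convergence theorem for the implicit iteration on this class.

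In this paper we determine when the implicit iteration with relaxation factor $1$ solves finite-dimensional pseudomonotone problems with Hölder continuous operators. No choice of parameters in a fixed compact subinterval of $(0,\infty)$ works for all of them, even in the Lipschitz case. Parameters which tend to zero at the right speed do work, and they need not have bounded variation. For Lipschitz operators, a nonincreasing sequence works on the whole class if and only if it lies in $\ell^4\setminus\ell^2$. The range narrows with the Hölder exponent and is empty for $\alpha\le(\sqrt5-1)/2$ (Theorems 4.2, 6.1 and 6.2). So the regularity that we add to the assumptions of [3] cannot be omitted.

Above this threshold we also give a self-adaptive method in which the parameter moves freely inside an interval computed from the iterates (Theorem 4.3). For Lipschitz problems with an error bound, neither its parameter nor its tolerance tends to zero (Proposition 4.1). For nonmonotone problems, fixed relaxation factors other than $1$ are covered only when the operator is smooth and the feasible set is bounded.

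## 2 Preliminaries

Let $H$ be a real Hilbert space, $T,g:H\to H$, and let $K\subset H$ be nonempty and convex. Let $\varphi:K\times K\to\mathbb R$ be a bifunction, understood to be $+\infty$ when its first argument is outside $K$. The general mixed quasi variational inequality asks for $u^*$ such that $g(u^*)\in K$ and
$$\langle T(u^*),g(v)-g(u^*)\rangle+\varphi(g(v),g(u^*))-\varphi(g(u^*),g(u^*))\ge0,\quad\forall g(v)\in K.\tag{2.1}$$
Its solution set is denoted by $S^*$. For $g=I$ and $\varphi=0$ it is the classical variational inequality on $K$.

The map $g$ will be a homeomorphism. Put $A=T\circ g^{-1}$ and, for $x,y\in K$,
$$f(x,y)=\langle Ax,y-x\rangle+\varphi(y,x)-\varphi(x,x),$$
$$B(y)=\{b\in H:\ \varphi(v,y)-\varphi(y,y)\ge\langle b,v-y\rangle\ \ \forall v\in K\}.$$
Set $B(y)=\emptyset$ for $y\notin K$. Then $X^*:=g(S^*)=\{x:-Ax\in B(x)\}$.

**Definition 2.1** The operator $T$ is *$g$-monotone* if $A$ is monotone on $H$. The bifunction $\varphi$ is *skew-symmetric* if
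$$\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0,\quad\forall x,y\in K.$$
Problem (2.1) is *pseudomonotone* if, for $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

The first two properties together give $f(x,y)+f(y,x)\le0$, and hence the third. A pseudomonotone problem need have neither of the first two properties. Skew-symmetry implies that $B$ is monotone.

**Definition 2.2** For $\rho>0$, the *resolvent* $J_\rho(z)$ is the set of $y\in K$ such that
$$\langle y-z,v-y\rangle+\rho\varphi(v,y)-\rho\varphi(y,y)\ge0,\quad\forall v\in K,\tag{2.2}$$
that is, $z-y\in\rho B(y)$.

This is the property of the resolvent on which the proofs in [3] rest; see [3, (2.7)]. The second argument of $\varphi$ is the output $y$.

**Definition 2.3** Let $\gamma\in(0,2)$, $\rho_k>0$ and $\eta_k\ge0$. A *run* is a sequence $\{u^k\}$ for which
$$y^k\in J_{\rho_k}\big(g(u^k)-\rho_kT(u^k)\big),\qquad r^k=g(u^k)-y^k,\tag{2.3}$$
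$$g(u^{k+1})+\rho_kT(u^{k+1})=g(u^k)+\rho_kT(u^k)-\gamma r^k+e^k,\qquad\|e^k\|\le\eta_k\|r^k\|.\tag{2.4}$$
It is *exact* if all $e^k$ vanish.

This is the iteration of [3] with no rule imposed on $\rho_k$. We write
$$x^k=g(u^k),\qquad m_k=\|r^k\|+\|x^{k+1}-x^k\|.$$

**Assumptions.** The following are in force throughout.

- $H$ is finite-dimensional, $g$ is a homeomorphism of $H$, and $T$ is continuous.
- The graph of $B$ is closed.
- $S^*\neq\emptyset$ and
$$f(y,x^*)\le0,\quad\forall y\in K,\ \forall x^*\in X^*.\tag{2.5}$$

Condition (2.5) holds for every pseudomonotone problem. The graph of $B$ is closed if $K$ is closed and $\varphi$ is continuous. It is also closed in the setting of [3], where $B$ is monotone with an everywhere defined resolvent, and so is maximal monotone.

We measure regularity by the following condition, with $0<\alpha\le1$:
$$\|Ax-Ax'\|\le\varpi(\|x-x'\|)\quad\forall x,x'\in H,\qquad\varpi(t)=L(t+t^\alpha).\tag{2.6}$$
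It holds for Lipschitz maps and for $\alpha$-Hölder maps. Put
$$p=\frac{2(1+\alpha)}{2-\alpha^2},\qquad\alpha_*=\frac{\sqrt5-1}{2}.$$
Then $p=4$ for $\alpha=1$, and $p>2$ if and only if $\alpha>\alpha_*$.

We distinguish three cases.

- **(a)** $\gamma=1$ and (2.6) holds.
- **(b)** $\gamma\in(0,2)$, $K$ is bounded, (2.6) holds with $\alpha=1$, and $A$ has a locally Lipschitz derivative.
- **(c)** $\gamma\in(0,2)$, $T$ is $g$-monotone, $\varphi$ is skew-symmetric, and $\rho_{k+1}\le(1+\tau_k)\rho_k$ with $\tau_k\ge0$ and $\sum\tau_k<\infty$.

Cases (a) and (b) are the new ones. Case (c) contains the setting of [3], and is carried along to show that the problems treated there remain covered.

## 3 Basic results

We first show that the steps can be carried out without monotonicity.

**Lemma 3.1** *Assume (2.6) and $2\rho L<1$. Then $g+\rho T$ is onto. If, in addition, $K$ is closed and $\varphi$ is continuous and convex in its first argument, then $J_\rho(z)\ne\emptyset$ for all $z$.*

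*Proof* We have $\|Ax\|\le\|A0\|+L+2L\|x\|$. Hence $x\mapsto z-\rho Ax$ maps a large closed ball into itself, and Brouwer's theorem gives the first claim.

Let $G(y,v)$ be the left side of (2.2), and fix $x^*\in X^*$. By (2.5),
$$G(y,x^*)\le\langle y-z-\rho Ay,x^*-y\rangle,$$
which is negative for $\|y\|\ge R$ if $R>\|x^*\|$ is large. The function $G$ is continuous, convex in $v$, and zero on the diagonal. Ky Fan's inequality [9] therefore gives a point $y$ of the compact convex set $K_R=\{v\in K:\|v\|\le R\}$ with $G(y,\cdot)\ge0$ on $K_R$. Necessarily $\|y\|<R$, and convexity extends the inequality to $K$. □

**Lemma 3.2** *If $x^k\to\bar x$, $r^k\to0$ and $r^k/\rho_k\to0$ along a subsequence of a run, then $\bar x\in X^*$.*

*Proof* By (2.3),
$$b^k:=r^k/\rho_k-Ax^k\in B(y^k).\tag{3.1}$$
Along the subsequence, $(y^k,b^k)\to(\bar x,-A\bar x)$, and the graph of $B$ is closed. □

Define
$$d^k=r^k-\rho_k(Ax^k-Ay^k)=\rho_k(Ay^k+b^k).$$
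This is the direction of Tseng's method [18]. It is used only in the analysis. The definition of $B$ and (2.5) give
$$\langle d^k,y^k-x^*\rangle\ge-\rho_kf(y^k,x^*)\ge0,\quad\forall x^*\in X^*.\tag{3.2}$$
By (2.4),
$$x^{k+1}=x^k-\gamma d^k+E^k,\qquad E^k=e^k-\rho_k\big[Ax^{k+1}-Ax^k+\gamma(Ax^k-Ay^k)\big].\tag{3.3}$$

The main observation is that the leading terms in the bracket cancel. Put
$$\varepsilon_k=\eta_km_k+\rho_k^{1+\alpha}\big(m_k+m_k^{\alpha^2}\big).$$
Below, $c$ and $C$ denote positive constants which do not depend on $k$ or $x^*$ and may change from line to line. Within one step we drop the index $k$ and write $x^+=x^{k+1}$.

**Lemma 3.3** *Consider a run with $\rho_k\to0$ and $\eta_k\to0$. In case (a), $\|E^k\|\le C\varepsilon_k$ for large $k$. In case (b), the sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and $\|E^k\|\le C(\varepsilon_k+\rho_km_k^2)$ for large $k$.*

*Proof* We may assume $\rho,\eta\le1$, so that $\|e\|\le m$. From (2.4),
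$$x^+-y=(1-\gamma)r+e-\rho(Ax^+-Ax).\tag{3.4}$$

*Case (a).* Here $E=e-\rho(Ax^+-Ay)$ and $\|x^+-y\|\le\|e\|+\rho\varpi(m)$. Since $\varpi$ is increasing and subadditive,
$$\|E\|\le\|e\|+\rho\varpi(\|e\|)+\rho\varpi(\rho\varpi(m)).$$
The last term is at most $C\rho^{1+\alpha}(m+m^{\alpha^2})$, because $m^\alpha\le m+m^{\alpha^2}$. As $\|e\|\le\varepsilon$, it remains to bound $\rho\|e\|^\alpha$.

If $\|e\|\le\rho m^\alpha$, then $\rho\|e\|^\alpha\le\rho^{1+\alpha}m^{\alpha^2}$. Otherwise $\rho\|e\|^\alpha\le\rho m^\alpha<\|e\|$. In both situations $\rho\|e\|^\alpha\le\varepsilon$.

*Case (b).* The map $A$ is $2L$-Lipschitz. Hence $\|x^+-x\|\le3\|r\|+2L\rho\|x^+-x\|$, and so $\|x^+-x\|\le4\|r\|$ for large $k$. By (3.4), there is $\lambda<1$ such that, for large $k$,
$$\|x^+-y\|\le(|1-\gamma|+\eta+8L\rho)\|r\|\le\lambda\|r\|.$$
Thus $\|r^{k+1}\|\le\lambda\|r^k\|+\operatorname{diam}K$. So $\{r^k\}$ is bounded, and so are $y^k\in K$ and $x^k=y^k+r^k$.

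Taylor's formula on a ball containing these points gives
$$Ax^+-Ax+\gamma(Ax-Ay)=A'(x)(x^+-x+\gamma r)+O(m^2).$$
The vector $x^+-x+\gamma r=e-\rho(Ax^+-Ax)$ has norm at most $(\eta+2L\rho)m$. Substituting in (3.3) proves the claim. □

**Lemma 3.4** *In case (a) or (b), consider a run with $\rho_k\to0$ and $\eta_k\to0$. There is $k_0$ such that, for all $k\ge k_0$ and $x^*\in X^*$, the distances $D_k=\|x^k-x^*\|$ satisfy*
$$D_{k+1}^2\le D_k^2-c\,m_k^2+C\varepsilon_k(1+D_k).\tag{3.5}$$
*If $\alpha=1$, the factor $1+D_k$ can be replaced by $D_k$.*

*Proof* Let $q=\rho(Ax-Ay)$, so that $d=r-q$ and $\|q\|\le\rho\varpi(m)$. By (3.2), $\langle d,x-x^*\rangle\ge\langle d,r\rangle$. Therefore
$$\begin{aligned}\|x-x^*-\gamma d\|^2&\le D_k^2-\gamma(2-\gamma)\|r\|^2+2\gamma(1-\gamma)\langle q,r\rangle+\gamma^2\|q\|^2\\&\le D_k^2-\tfrac12\gamma(2-\gamma)\|r\|^2+C\rho^2\varpi(m)^2.\end{aligned}$$
By (3.3), the left side equals $\|x^+-x^*-E\|^2$, which is at least $D_{k+1}^2-2(D_k+m)\|E\|$.

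For $\eta\le1$, (2.4) gives $m\le4\|r\|+\rho\varpi(m)$, and so $m^2\le32\|r\|^2+2\rho^2\varpi(m)^2$. Hence
$$D_{k+1}^2\le D_k^2-\tfrac1{64}\gamma(2-\gamma)m^2+C\rho^2\varpi(m)^2+2(D_k+m)\|E\|.\tag{3.6}$$

Now apply Lemma 3.3. In case (b), the extra term $\rho m^2(D_k+m)$ is $o(1)m^2$, uniformly for $x^*$ in the bounded set $X^*$. Both $m^{2\alpha}$ and $m^{1+\alpha^2}$ are at most $m^2+m^{\alpha^2}$, so
$$\rho^2\varpi(m)^2+m\varepsilon\le o(1)\,m^2+C\varepsilon.$$
If $\alpha=1$, the left side is simply $o(1)m^2$. For large $k$, the terms $o(1)m^2$ are absorbed by the negative term in (3.6), which gives both assertions. □

## 4 Inexact implicit method and convergence analysis

In the self-adaptive method, the parameter and the tolerance are governed by a counter $s_k$ which slows down when the steps become small.

**Step 0.** Choose $u^0\in H$, $\gamma\in(0,2)$, $0<\underline\rho\le\bar\rho$, $\bar\eta>0$, $0<\mu\le\frac12$, $\nu>\frac12$ and $s_0\ge1$. Set $k=0$.

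**Step 1.** Choose any
$$\rho_k\in I_k:=\big[\,\underline\rho\,s_k^{-1/2},\ \bar\rho\,s_k^{-\mu}\,\big],$$
and compute $r^k$ from (2.3).

**Step 2.** Find $u^{k+1}$ satisfying (2.4) with $\eta_k=\bar\eta\,s_k^{-\nu}$.

**Step 3.** Set
$$\delta_k=\min\{1,(s_km_k^2)^{1/6}\},\qquad s_{k+1}=s_k+\delta_k.$$
Increase $k$ by one and return to Step 1.

In practice one stops when $\|r^k\|/\rho_k$ is below a given tolerance. We analyze the infinite run.

**Remark 4.1** In Step 1 one may apply the balancing rule [3, (4.4)] and project its output onto $I_k$. In cases (a) and (b), the adjustment factors of that rule are unrestricted. In particular, the doubling and halving used in [3, Sect. 6] are allowed at every iteration. With summable adjustments, the projected rule also satisfies the condition in case (c), because the left endpoint of $I_k$ does not increase.

**Remark 4.2** If a subproblem has no solution, one can double $s_k$ and repeat Step 1. Under the hypotheses on the data in Lemma 3.1, this happens only finitely often. The results below apply from the last such event onward.

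The convergence results are derived from the following criterion.

**Theorem 4.1** *Consider a run with $\sum\rho_k^2=\infty$ and $\eta_k\to0$. In cases (a) and (b), assume also that $\rho_k\to0$. Put*
$$\beta_k=\begin{cases}\min\{\varepsilon_k,\ \eta_k^2+\rho_k^p\}&\text{in cases (a) and (b)},\\ \min\{\eta_km_k,\ \eta_k^2\}&\text{in case (c)}.\end{cases}$$
*If $\sum\beta_k<\infty$, then $\sum\|r^k\|^2<\infty$ and $\{u^k\}$ converges to a solution of (2.1).*

*Proof* Fix $x^*\in X^*$. We construct $V_k\ge\|x^k-x^*\|$ and a summable sequence $\theta_k\ge0$ such that, for large $k$,
$$1+V_{k+1}^2\le(1+\theta_k)(1+V_k^2)-c\|r^k\|^2.\tag{4.1}$$

*Cases (a) and (b).* Take $V_k=D_k$. For each $\lambda>0$, Young's inequality gives
$$(\eta+\rho^{1+\alpha})\,m\,(1+D_k)\le\lambda m^2+C_\lambda(\eta^2+\rho^{2+2\alpha})(1+D_k^2),$$
$$\rho^{1+\alpha}m^{\alpha^2}(1+D_k)\le\lambda m^2+C_\lambda\,\rho^p(1+D_k)^{2/(2-\alpha^2)}.$$
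We have $p\le2+2\alpha$ and $2/(2-\alpha^2)\le2$. Also $\varepsilon_k(1+D_k)\le2\varepsilon_k(1+D_k^2)$. Hence, once $\rho_k\le1$,
$$\varepsilon_k(1+D_k)\le2\lambda m_k^2+C_\lambda\beta_k(1+D_k^2).$$
Inserting this in (3.5) with $\lambda$ small gives (4.1), with $\theta_k=C\beta_k$.

*Case (c).* Here we follow [3]. Let
$$w^k=x^k-x^*+\rho_k(Ax^k-Ax^*),\qquad V_k=\|w^k\|.$$
Expanding the squares and using the monotonicity of $A$, we get $V_k\ge\|x^k-x^*\|$ and
$$V_{k+1}\le(1+\tau_k)\|x^{k+1}-x^*+\rho_k(Ax^{k+1}-Ax^*)\|=(1+\tau_k)\|w^k-\gamma r^k+e^k\|.$$
The monotonicity of $B$ and (3.1) give $\langle r-\rho(Ax-Ax^*),\,x-x^*-r\rangle\ge0$. Since $A$ is monotone, it follows that $\langle w,r\rangle\ge\|r\|^2$. Therefore
$$V_{k+1}^2\le(1+\tau_k)^2\Big[V_k^2-\big(\gamma(2-\gamma)-\eta^2\big)\|r\|^2+2\eta\|r\|V_k\Big].$$
The last term in the bracket is at most $\eta m(1+V_k^2)$. It is also at most $\lambda\|r\|^2+\eta^2V_k^2/\lambda$. Taking $\lambda$ small gives (4.1), with $\theta_k=C(\tau_k+\beta_k)$.

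*Conclusion.* Dividing (4.1) by the convergent products $\prod_{i\le k}(1+\theta_i)$ shows that $V_k$ has a finite limit and that $\sum\|r^k\|^2<\infty$. In particular, $\{x^k\}$ is bounded. Since $\sum\rho_k^2=\infty$, we have $\liminf\|r^k\|/\rho_k=0$. By Lemma 3.2, a subsequence of $\{x^k\}$ converges to some $\bar x\in X^*$.

Now take $x^*=\bar x$. As $A$ is continuous and $\{\rho_k\}$ is bounded, $V_k\to0$ along this subsequence, and hence along the whole sequence. Thus $u^k=g^{-1}(x^k)\to g^{-1}(\bar x)\in S^*$. □

**Theorem 4.2** *Consider a run in one of the cases (a), (b), (c), with*
$$\sum\rho_k^2=\infty,\qquad\sum\eta_k^2<\infty.$$
*In cases (a) and (b), assume also that $\sum\rho_k^p<\infty$. Then $\{u^k\}$ converges to a solution of (2.1), and*
$$\min_{i\le k}\frac{\|r^i\|}{\rho_i}=O\Big(\Big(\sum_{i\le k}\rho_i^2\Big)^{-1/2}\Big).$$

*Proof* The hypotheses of Theorem 4.1 hold. The estimate follows from $\sum\|r^i\|^2<\infty$. □

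For example, when $A$ is Lipschitz and $\gamma=1$, one can take $\rho_k=\rho_0(k+1)^{-\mu}$ with $\frac14<\mu\le\frac12$.

**Theorem 4.3** *Let $\{u^k\}$ be generated by Steps 0–3 in one of the cases (a), (b), (c). In cases (a) and (b), assume $\mu>1/p$. Then $\{u^k\}$ converges to a solution of (2.1). In particular, the choice $\mu=\frac12$ works for every $\alpha>\alpha_*$ and every $L$.*

*Proof* Suppose first that $\{s_k\}$ is bounded. Then $\sum\delta_k<\infty$, and $m_k\le\delta_k^3$ for large $k$, so $\sum m_k<\infty$. Hence $\{x^k\}$ converges and $r^k\to0$. Since $\inf\rho_k>0$, Lemma 3.2 shows that the limit lies in $X^*$.

Suppose now that $s_k\to\infty$. Then $\rho_k\to0$ and $\eta_k\to0$. Since $s_k\le s_0+k$, we have $\sum\rho_k^2=\infty$. We claim that
$$\beta_k\le C\delta_ks_k^{-\lambda}\quad\text{for some }\lambda>1.\tag{4.2}$$

Consider cases (a) and (b). The inequalities $1/p<\mu\le\frac12$ imply $\alpha>\alpha_*$, and hence $3\alpha^2>1$. If $\delta_k=1$, then
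$$\beta_k\le\eta_k^2+\rho_k^p\le C\big(s_k^{-2\nu}+s_k^{-\mu p}\big).$$
If $\delta_k<1$, then $m_k=\delta_k^3s_k^{-1/2}<1$, and
$$\beta_k\le\eta_km_k+2\rho_k^{1+\alpha}m_k^{\alpha^2}\le C\delta_k\big(s_k^{-\nu-1/2}+s_k^{-\mu(1+\alpha)-\alpha^2/2}\big).$$
The numbers $2\nu$, $\mu p$, $\nu+\frac12$ and $\mu(1+\alpha)+\alpha^2/2$ all exceed $1$. For the last one, this follows from $(1+\alpha)/p=1-\alpha^2/2$. This proves (4.2). In case (c), only the terms involving $\eta_k$ occur, and the same estimates apply.

Since $s_{k+1}\le2s_k$,
$$\sum_k\delta_ks_k^{-\lambda}\le2^\lambda\sum_k\int_{s_k}^{s_{k+1}}s^{-\lambda}\,ds<\infty.$$
Theorem 4.1 completes the proof. □

On well-conditioned problems the counter stays bounded.

**Proposition 4.1** *In Theorem 4.3, assume case (a) with $\alpha=1$, or case (b). Suppose that there are $M,\epsilon>0$ such that*
$$\operatorname{dist}(y,X^*)\le M\|w\|\quad\text{whenever } w\in Ay+B(y)\text{ and }\|w\|\le\epsilon.\tag{4.3}$$
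*Then $\{s_k\}$ is bounded. Consequently $\inf\rho_k>0$, $\inf\eta_k>0$ and $\sum\|g(u^{k+1})-g(u^k)\|<\infty$.*

*Proof* Suppose that $s_k\to\infty$, and let $\Delta_k=\operatorname{dist}(x^k,X^*)$. The sequence $\{y^k\}$ is bounded. So, after enlarging $M$, the inequality in (4.3) holds for all the pairs $(y^k,d^k/\rho_k)$. Hence
$$\Delta_k\le\|r^k\|+M\|d^k\|/\rho_k\le Cm_k/\rho_k\le Cm_k\sqrt{s_k}.$$

Apply Lemma 3.4 with a point $x^*$ of the closed set $X^*$ nearest to $x^k$. Since $\nu>\frac12$, we have $(\eta_k+\rho_k^2)/\rho_k\to0$, and so $\varepsilon_k\Delta_k=o(1)m_k^2$. Thus $\Delta_{k+1}^2\le\Delta_k^2-cm_k^2$ for large $k$.

If $m_k>0$, then $\Delta_k>0$, and the concavity of $t^{1/6}$ gives
$$\Delta_k^{1/3}-\Delta_{k+1}^{1/3}\ge\frac{c\,m_k^2}{6\Delta_k^{5/3}}\ge c\,\frac{(s_km_k^2)^{1/6}}{s_k}\ge c\,\frac{\delta_k}{s_k}.$$
If $m_k=0$, the left side is nonnegative and $\delta_k=0$. Therefore $\sum\delta_k/s_k<\infty$. Since $\ln(s_{k+1}/s_k)\le\delta_k/s_k$, this contradicts $s_k\to\infty$. The remaining assertions follow as in the first paragraph of the proof of Theorem 4.3. □

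Condition (4.3) holds, for instance, when $A$ is affine, $K$ is polyhedral and $\varphi=0$ [16].

**Remark 4.3** A step with relaxation factor $\gamma_k$ and tolerance $\eta_k$ is also a step with factor $1$ and tolerance $\eta_k+|\gamma_k-1|$. So case (a) of Theorem 4.3 allows variable relaxation with $|\gamma_k-1|=O(s_k^{-\nu})$.

## 5 Relationship to some existing methods

- *Method of Bnouhachem and Noor* [3]. Its parameters are bounded away from zero and satisfy the condition in case (c). So [3, Theorem 4.2] is contained in Theorem 4.2 above. Cases (a) and (b) use the same two subproblems and no further evaluations. They need neither $g$-monotonicity, nor skew-symmetry, nor any bound on the variation of $\rho_k$.

- *Douglas–Rachford methods* [2,6,8,12,14]. The results of [2,14] require both operators to be monotone. Those of [6,8,12] use nonvanishing parameters under other structural conditions. By Theorem 6.1(ii), no theorem for the iteration (2.3)–(2.4) with $\gamma=1$ and a fixed small parameter can cover all Lipschitz pseudomonotone problems.

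- *Explicit methods* [4,5,17,18]. Inequality (3.2) is the standard tool in the analysis of Tseng's method, and a condition of type (2.5) appears in [17]. A link between Douglas–Rachford splitting and explicit methods was also used in [5] for monotone problems. The methods of [4,17] already solve classical pseudomonotone variational inequalities, and we do not claim that the implicit method is faster. Our contribution is its convergence on this class and the exact conditions under which it holds.

- *Adaptive counters* [7,11]. Letting the observed progress drive a step size schedule is the idea behind Kesten's rule and AdaGrad. Step 3 adapts it to the error estimate of Lemma 3.3.

## 6 Sharpness results

Throughout this section $\gamma=1$ and the runs are exact. All counterexamples are classical variational inequalities, with $g=I$, $\varphi=0$ and $K$ a linear subspace. For such problems the iteration is
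$$x^{k+1}+\rho_kT(x^{k+1})=P_Kx^k+\rho_kP_{K^\perp}T(x^k),\tag{6.1}$$
where $P$ denotes orthogonal projection. It depends only on the products $\rho_kT$.

Fix $\alpha\in(0,1]$ and identify $\mathbb C$ with $\mathbb R^2$. There are $N$, $\Lambda$ and a map $\Psi:\mathbb C\to\mathbb R^N$ such that
$$|\xi-\xi'|^\alpha\le\|\Psi(\xi)-\Psi(\xi')\|\le\Lambda|\xi-\xi'|^\alpha,\quad\forall\xi,\xi'\in\mathbb C.$$
For $\alpha=1$, take the identity. For $\alpha<1$, this is Assouad's embedding theorem [1] for the plane.

Call $\vartheta:[0,1]\to\mathbb R$ a *profile* if it is nondecreasing, $\frac13$-Lipschitz, and satisfies $0<\vartheta(R)\le R/3$ for $R>0$. Given a profile, define $F(0)=0$ and
$$F(\xi)=i\,R^2\vartheta(R)\frac{\xi}{|\xi|},\qquad R=\min\{1,|\xi|\}.$$
The function $R^2\vartheta(R)$ is $1$-Lipschitz and vanishes at $0$, so $F$ is $1$-Lipschitz.

Let $\pi$ be the projection onto the closed unit disc, and let $\psi(\zeta)=\min\{1,\|\zeta\|^\alpha\}$. On $H=\mathbb C\times\mathbb R^N\times\mathbb R$, put
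$$K=\{(\xi,\zeta,t):\zeta=0\},\qquad T(\xi,\zeta,t)=\big(F(\xi)-\psi(\zeta)\pi(\xi),\ \Psi(\xi),\ -\psi(\zeta)\big).\tag{6.2}$$
This operator satisfies (2.6) with a constant $L$ that depends only on $\alpha$.

For $x,x'\in K$, the number $f(x,x')=\langle F(\xi),\xi'\rangle$ has the same sign as $\langle i\xi,\xi'\rangle$, which is antisymmetric in $\xi$ and $\xi'$. Hence the problem is pseudomonotone in the sense of Definition 2.1, which concerns points of $K$ only. Its solutions are the points $(0,0,t)$.

**Lemma 6.1** *Let $\kappa=p/2-1$. Consider an exact run $x^k=(\xi^k,\zeta^k,t^k)$ for (6.2), with $x^0=(1,0,0)$ and $0<\rho_k\le1$. Put $R_k=\min\{1,|\xi^k|\}$. Then*
$$\vartheta(R_{k+1})\ge\min\{\vartheta(1),\rho_0^\kappa,\dots,\rho_k^\kappa\},\tag{6.3}$$
$$t^{k+1}-t^k\ge\rho_k^{1+\alpha+\alpha^2}\big(R_{k+1}^2\vartheta(R_{k+1})\big)^{\alpha^2}.\tag{6.4}$$

*Proof* Write $\rho=\rho_k$, $R=R_{k+1}$, $h=R^2\vartheta(R)$ and $\psi=\psi(\zeta^{k+1})$. Equation (6.1) reads
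$$\xi^k=\xi^{k+1}+\rho F(\xi^{k+1})-\rho\psi\,\pi(\xi^{k+1}),$$
$$\zeta^{k+1}=\rho\big(\Psi(\xi^k)-\Psi(\xi^{k+1})\big),\qquad t^{k+1}=t^k+\rho\psi.$$
By induction $\xi^k\ne0$ for all $k$, so $h>0$.

Since $F(\xi)\perp\pi(\xi)$, we have $|\xi^k-\xi^{k+1}|\ge\rho h$. Hence $\|\zeta^{k+1}\|\ge\rho(\rho h)^\alpha$. This lower bound is at most $1$, so
$$\psi\ge\rho^{\alpha+\alpha^2}h^{\alpha^2}.\tag{6.5}$$
This gives (6.4).

Suppose that $R_{k+1}<R_k$. Then $|\xi^{k+1}|=R<1$, and
$$R^2<|\xi^k|^2=(1-\rho\psi)^2R^2+\rho^2h^2\le(1-\rho\psi)R^2+\rho^2h^2.$$
So $\rho h^2>\psi R^2$, and (6.5) yields $h^{2-\alpha^2}>\rho^{\alpha+\alpha^2-1}R^2$. Since $\kappa=(\alpha+\alpha^2-1)/(2-\alpha^2)$,
$$h>\rho^\kappa R^{2/(2-\alpha^2)}\ge\rho^\kappa R^2,$$
that is, $\vartheta(R_{k+1})>\rho_k^\kappa$.

If instead $R_{k+1}\ge R_k$, then $\vartheta(R_{k+1})\ge\vartheta(R_k)$. Induction gives (6.3). □

**Theorem 6.1** *Let $\alpha\in(0,1]$ and $\bar\rho>0$. There are a solvable pseudomonotone problem satisfying (2.6) with $2\bar\rho L<1$, and a starting point, with the following property. An exact run with $\gamma=1$ and $\rho_k\le\bar\rho$ does not converge to a solution if*

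*(i) $\alpha\le\alpha_*$, or*

*(ii) $\inf\rho_k>0$.*

*This holds however the parameters are selected. For $\alpha=1$, the problem lies in $\mathbb R^5$.*

*Proof* Take (6.2) with $\vartheta(R)=R/3$. Multiply $T$ by a constant $\sigma>0$ so small that $\sigma\bar\rho\le1$ and $2\sigma\bar\rho L<1$. Lemma 6.1 applies with the parameters $\sigma\rho_k$.

In (i) we have $\kappa\le0$. Hence, in both (i) and (ii), the right side of (6.3) is bounded away from zero. So $\xi^k\not\to0$. □

In particular, for $\gamma=1$ the parameter rule of [3] does not extend to pseudomonotone problems, even with Lipschitz data.

**Theorem 6.2** *Let $\gamma=1$ and $\alpha\in(0,1]$, and let $\{\rho_k\}$ be positive and nonincreasing. The following are equivalent.*

*(i) For every problem satisfying the Assumptions and (2.6), every exact run with parameters $\rho_k$ converges to a solution.*

*(ii) $\sum\rho_k^2=\infty$ and $\sum\rho_k^p<\infty$.*

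*If (ii) fails, the counterexample can be taken to be a classical pseudomonotone variational inequality with $2\rho_0L<1$.*

*Proof* Theorem 4.2 shows that (ii) implies (i).

Assume that (ii) fails. Multiplying all $\rho_k$ by a constant does not affect (ii), and by (6.1) it is equivalent to rescaling $T$. We may therefore assume that $\rho_0\le1$ and $2\rho_0L<1$, where $L\ge1$ is the constant for (6.2). Exact runs then exist by Lemma 3.1.

If $\sum\rho_k^2<\infty$, take $K=H=\mathbb C$, $T(\xi)=i\xi$ and $\xi^0=1$. Then
$$|\xi^k|^2=\prod_{j<k}(1+\rho_j^2)^{-1}$$
has a positive limit, while $0$ is the only solution.

Let $\sum\rho_k^p=\infty$. By Theorem 6.1, it remains to treat the case $\kappa>0$ and $\rho_k\to0$. Put
$$a_k=\Big(1+\sum_{j\le k}\rho_j^p\Big)^{-1/2}.$$
Then $a_k\to0$, and $\sum a_k^2\rho_k^p=\infty$ by the Abel–Dini theorem. Define
$$\vartheta(R)=\tfrac13\inf_k\big\{\rho_k^\kappa+\max(R-a_k,0)\big\}.$$
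This function is nondecreasing and $\frac13$-Lipschitz. Letting $k\to\infty$ gives $\vartheta(R)\le R/3$. For $R>0$, only finitely many $k$ have $a_k\ge R/2$, so $\vartheta(R)>0$. Thus $\vartheta$ is a profile.

Consider any exact run for (6.2) from $(1,0,0)$. Since $\rho_k$ decreases to zero, (6.3) gives, for large $k$,
$$\vartheta(R_{k+1})\ge\rho_k^\kappa>\vartheta(a_k).$$
Hence $R_{k+1}>a_k$. Using (6.4) and the identity $1+\alpha+\alpha^2(1+\kappa)=p$, we obtain
$$t^{k+1}-t^k\ge\rho_k^{1+\alpha+\alpha^2}\big(a_k^2\rho_k^\kappa\big)^{\alpha^2}\ge a_k^2\rho_k^p.$$
Therefore $t^k\to\infty$, and the run diverges. □
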